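# On the Robust Uniqueness of Nash Equilibria in Large Multiagent Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that zero-sum polymatrix games have unique equilibria in a sense that does not deteriorate with the number of agents. Take arbitrary zero-sum interactions of bounded norm, with boundedly many actions per agent, and add Gaussian noise to the linear costs. For every $\gamma<1/3$, with high probability, every mixed strategy profile with average regret $\varepsilon$ lies within average distance $O(\varepsilon^\gamma)$ of the unique Nash equilibrium. The constant is independent of the number of agents and of the network. No exponent above $1/3$ is possible, and the obstruction comes from games of odd dimension. As consequences, the equilibrium survives small departures from the zero-sum condition, is learned at a rate independent of the population size, and is approximately determined by local payoffs.

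## 1 Introduction

Aumann singled out two-agent zero-sum games because the theory gives them a sharp and unique prediction [5]. With more agents, a zero-sum polymatrix game still has a convex set of equilibria, but this set need not be a point [9]. Bailey [7] identified a structural reason. When strategies are unconstrained, a zero-sum game of odd total dimension never has a unique equilibrium. He suggested that the problem is more serious for probability vectors, since an equilibrium might lie on a face of odd dimension. In this paper, we determine how much of Aumann's prediction survives when many agents play mixed strategies.

Exact uniqueness is the easy part: it holds for almost every cost vector (Proposition 1). However, it says little about a large population. Agents do not optimize perfectly, learning stops after finitely many rounds, and payoffs are not known exactly. Each of these effects leaves a small regret *per agent*. A useful prediction must therefore locate all profiles of small average regret, however many agents there are. This property is related to approximation stability, which is usually imposed as a hypothesis on a game [6]. In random optimization it is Aldous' *asymptotic essential uniqueness* [1], which has been established model by model. Aldous and Percus [2] predicted, from cavity calculations and simulations, that matchings and tours at distance $\delta$ from the optimum have excess cost of order $\delta^3$.

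The closest results for games come from smoothed analysis. Anagnostides and Sandholm [3] perturb the matrix of a two-agent zero-sum game and bound the distance to equilibrium by the duality gap times a polynomial in the dimensions. Related dimension-dependent estimates are known for random or perturbed linear programs [11, 16, 18]. Bounds of this type become vacuous when the regret per agent is fixed and the population grows. Improving the polynomial cannot repair this: in our setting, a bound linear in the regret must lose a factor $n^{2-o(1)}$ with $n$ agents (Theorem 2).

### 1.1 Our Contributions

Our main result is a cube-root law (Theorem 1). The interactions are arbitrary and deterministic, and the linear costs receive Gaussian noise of any fixed size $\sigma>0$. For each $\gamma<1/3$, with high probability, all strategy profiles simultaneously satisfy

$$\text{average distance to the equilibrium}\ \le\ \kappa\cdot(\text{average regret})^{\gamma},$$

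where $\kappa$ does not depend on the number of agents. We assume no sparsity, symmetry or strong monotonicity, and the interactions may be much stronger than the noise.

We then show that the exponent cannot exceed $1/3$ (Theorem 2), and that our dependence $\kappa=\exp(O(1/\sigma^2))$ is optimal up to the constant in the exponent (Theorem 3). Both constructions use the kernel of a skew-symmetric matrix of odd order. Thus Bailey's parity obstruction does not create additional exact equilibria for generic costs, but it does produce the extremal approximate ones.

Finally, we study the consequences for learning. All no-regret dynamics, and all equilibria of nearby general-sum games, make nearly the same prediction, uniformly in the population size (Corollary 1). A restarted extragradient method reaches average regret $t^{-6/5+o(1)}$ after $t$ steps, compared with the standard guarantee $O(1/t)$, again uniformly in the size (Corollary 2). It follows that the exact equilibrium is approximately a local function of the payoffs. Locality of equilibria in network games was known under a contraction assumption [15], which we do not need.

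The proof counts the vertices of a random polyhedron. It adapts four established ideas: changing variables from the data to the solution [3, 16], Wegner's estimate for small eigenvalues [17], the Hubbard–Stratonovich decoupling of Gaussian interactions, and sample compression [10]. We prove the versions we need.

## 2 Notation

There are $n$ agents, and agent $i$ has $k_i\le k$ actions. Let $K=\sum_i k_i$, and let $\mathcal I_i\subseteq[K]$ index the actions of agent $i$. The strategy space $\mathcal X\subset\mathbb R^K$ is the product of the agents' probability simplices. A subscript $i$ selects an agent's block of a vector, and a subscript $a$ selects one action. We write $\|\cdot\|$ for the Euclidean and spectral norms.

As in [7], a game is given by a consolidated payoff matrix $A$ with zero diagonal blocks and a cost vector $b$. Agent $i$ solves

$$\max_{x_i}\ x_i^\top g_i(x),\qquad g(x):=Ax-b. \tag{Polymatrix Game}$$

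The game is *zero-sum* if $A=-A^\top$, which we assume unless stated otherwise. For $a\in\mathcal I_i$, let $r_a(x)=\max_{a'\in\mathcal I_i}g_{a'}(x)-g_a(x)$. The average regret and the average distance are

$$\operatorname{gap}(x)=\frac{x^\top r(x)}n=\max_{y\in\mathcal X}\frac{(y-x)^\top g(x)}n,\qquad \operatorname{dist}(x,y)=\frac{\|x-y\|_1}n.$$

The Nash equilibria are the profiles with $\operatorname{gap}(x)=0$. Every $\varepsilon$-Nash equilibrium has $\operatorname{gap}(x)\le\varepsilon$.

A *$\sigma$-perturbed game* is a zero-sum game with

$$\|A\|\le1,\qquad b=\bar b+\sigma\xi,\qquad \xi\sim N(0,I_K),\qquad 0<\sigma\le1, \tag{Perturbed Game}$$

where $A$ and $\bar b$ are deterministic and otherwise arbitrary. The norm bound fixes the unit of payoff. For example, the usual normalization $\sum_j\|A^{(ij)}\|_{\max}\le 1$ for every $i$ gives $\|A\|\le k$ on any network. We write $\varphi_\sigma$ for the density of $N(0,\sigma^2I_K)$.

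## 3 A Roadmap for Locating Approximate Equilibria

In this section, we reduce a statement about all strategy profiles to a statement about the vertices of one polyhedron (Proposition 2). We start with an identity and with exact uniqueness.

**Lemma 1.** *If $y$ is a Nash equilibrium, then $n\operatorname{gap}(x)=x^\top r(y)+y^\top r(x)$ for all $x\in\mathcal X$.*

*Proof.* The vector $r(x)-r(y)+A(x-y)$ is constant on each block, while $x-y$ sums to zero on each block. Since $A$ is skew-symmetric, $(x-y)^\top(r(x)-r(y))=0$. Expand this and use $y^\top r(y)=0$. ∎

A *support* is a set $S\subseteq[K]$ such that every $S_i=S\cap\mathcal I_i$ is nonempty. We associate the following objects with it.

- $F_S$ is the set of profiles with support exactly $S$.
- $W_S$ is the space of vectors that vanish outside $S$ and sum to zero on each block. We write $\Pi$ for the orthogonal projection onto $W_S$. The complement $W_S^\perp$ consists of the vectors that are constant on each $S_i$.
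- $G_S$ is the set of vectors whose maximal coordinates in each $\mathcal I_i$ are exactly $S_i$. It is an open convex cone in $W_S^\perp$.
- $B_S$ is the skew-symmetric map $\Pi A:W_S\to W_S$. We set $\det B_S=1$ if $W_S=\{0\}$.

**Proposition 1.** *For every zero-sum $A$ and almost every $b$, there is a unique Nash equilibrium $x^*$. If $S$ is its support, then $g^*:=g(x^*)\in G_S$ and $B_S$ is invertible. In particular, $\dim F_S=|S|-n$ is even. If $b\sim N(\bar b,\sigma^2I)$, then on each $F_S\times G_S$ the pair $(x^*,g^*)$ has density*

$$\det(B_S)\,\varphi_\sigma(Ax-g-\bar b). \tag{Equilibrium Density}$$

*Proof.* Define $\Phi_S(x,g)=Ax-g$ on $\operatorname{aff}(F_S)\times W_S^\perp$. Its linear part is block triangular with respect to $W_S\oplus W_S^\perp$, so its absolute Jacobian is $\det B_S\ge0$. A profile $x\in F_S$ is an equilibrium exactly when $b=\Phi_S(x,g)$ for some $g$ in the closure of $G_S$.

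Discard the images of the singular maps $\Phi_S$ and the sets $\Phi_S(F_S\times\partial G_S)$, with boundaries taken in $W_S^\perp$. These are finitely many null sets. For any remaining $b$, every equilibrium has $B_S$ invertible and $g\in G_S$.

An equilibrium exists by Nash's theorem. If $x$ and $y$ are both equilibria, Lemma 1 gives $x^\top r(y)=y^\top r(x)=0$. Each support therefore contains the other, and injectivity of $\Phi_S$ gives $x=y$. The parity follows because $B_S$ is skew-symmetric and invertible. The density follows by changing variables. ∎

So the equilibrium selects a face that satisfies the parity condition of [7]. The corresponding fact for symmetric two-agent games is classical; see [8].

### 3.1 A Reduction to Vertices

From now on, $S$ is the support of $x^*$. Fix numbers $\theta_a\in[1,2]$ and define the *slacks*

$$z_a=\theta_ax_a^*\quad(a\in S),\qquad z_a=r_a(x^*)\quad(a\notin S).$$

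All slacks are positive. Later we choose the $\theta_a$ at random, so that $z$ has a density even though each $x_i^*$ sums to one.

Define a matrix $D$ by $(Dv)_a=v_a$ for $a\notin S$, and $(Dv)_a=-|S_i|^{-1}\sum_{a'\in\mathcal I_i\setminus S_i}v_{a'}$ for $a\in S_i$. Then $\|D\|\le\sqrt k$. Let $\Gamma=B_S^{-1}\Pi$, a skew-symmetric $K\times K$ matrix, and put

$$d(v)=Dv-\Gamma(I+AD)v,\qquad T=D-D^\top-(I+AD)^\top\Gamma(I+AD).$$

The matrix $T$ is skew-symmetric and depends only on $A$ and $S$. The vector $d(v)$ sums to zero on each block and agrees with $v$ outside $S$. The rows of $D^\top$ indexed by $S$ vanish, so $d_a(v)=(Tv)_a$ for $a\in S$. Our polyhedron is

$$P=\{v\in\mathbb R^K:\ v\ge0,\ \ z_a+(Tv)_a\ge0\text{ for all }a\in S\}. \tag{Deviation Polyhedron}$$

**Lemma 2.**

1. *For every $x\in\mathcal X$ there is $v\in P$ with $d(v)=x-x^*$ and $z^\top v\le2n\operatorname{gap}(x)$.*
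2. *Every $v\in P$ satisfies $\|d_i(v)\|_1\le4$ for all $i$.*
3. *Every vertex $v$ of $P$ satisfies $\|v\|_1\le12kK$.*

*Proof.* (1) Set $v_a=r_a(x)$ for $a\in S$ and $v_a=x_a$ otherwise. Then $x-x^*-Dv\in W_S$. The vector $r(x)-r(x^*)+A(x-x^*)$ is constant on blocks, so $\Pi$ annihilates it. As $\Pi r(x^*)=0$ and $\Pi r(x)=\Pi v$, we obtain

$$\Pi(I+AD)v+B_S(x-x^*-Dv)=0.$$

Thus $x-x^*=d(v)$. For $a\in S$ we have $z_a+d_a(v)\ge x_a\ge0$, so $v\in P$. The bound on $z^\top v$ follows from Lemma 1.

(2) The block $d_i(v)$ sums to zero and is coordinatewise at least $-2x_i^*$.

(3) We have $d(\mathbf 1_{S_i})=0$. If $v$ were positive on all of $S_i$, we could move it in both directions $\pm\mathbf 1_{S_i}$ within $P$. So a vertex has a zero coordinate in each $S_i$. Write $d=d(v)$. The definition of $d$ gives $\Pi(v+Ad)=0$, so $v+Ad$ is constant on each $S_i$. Hence $v_a\le2\|(Ad)_i\|$ for $a\in S_i$. By (2),

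$$\|v\|_1\le\|d\|_1+2k\sqrt n\,\|d\|\le4n+8kn,$$

where we used $\|A\|\le 1$. ∎

**Proposition 2.** *Let $0<\gamma\le1$. Suppose that every vertex $v$ of $P$ satisfies $\|d(v)\|_1/K\le\kappa\,(z^\top v/K)^\gamma$. Then $\operatorname{dist}(x,x^*)\le2k\kappa\operatorname{gap}(x)^\gamma$ for all $x\in\mathcal X$.*

*Proof.* Since $P$ lies in the nonnegative orthant, each of its points is a convex combination of vertices plus a recession direction $w\ge0$. The linear map $d$ is bounded on $P$, so $d(w)=0$. Also $z^\top w\ge0$. By convexity of the norm and concavity of $t\mapsto t^\gamma$, the assumed inequality holds throughout $P$. Now apply Lemma 2(1) and $n\le K\le kn$. ∎

## 4 Zero-Sum Games with Perturbed Costs

**Theorem 1.** *For every $k$ and $\gamma\in(0,1/3)$ there is $C=C(k,\gamma)$ with the following property. Consider any $\sigma$-perturbed game with at most $k$ actions per agent, and let $\eta\in(0,1)$. With probability at least $1-\eta$, the game has a unique Nash equilibrium $x^*$ and*

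$$\operatorname{dist}(x,x^*)\le\kappa\operatorname{gap}(x)^\gamma\quad\text{for all }x\in\mathcal X,\qquad\text{where }\kappa=\big(e^{1/\sigma^2}/\eta\big)^C. \tag{Robust Uniqueness}$$

We will show that a vertex with $\tau K$ nonzero coordinates has cost $z^\top v$ at least about $\tau^3K$, and displacement $\|d(v)\|_1$ at most about $\tau K$. Throughout, the $\theta_a$ are uniform on $[1,2]$, independent of each other and of everything else.

### 4.1 The Distribution of the Equilibrium

The matrix $A$ may have many nearly singular submatrices. Our first lemma shows that the one selected by the equilibrium has few small singular values. Write $s_j(\cdot)$ for singular values in decreasing order. By skew-symmetry,

$$Z(\mu):=\frac{\det(\mu I-B_S)}{\det B_S}=\prod_j\big(1+\mu^2s_j(\Gamma)^2\big)^{1/2}.$$

**Lemma 3.** *For every $\mu>0$,*

$$\mathbb E\Big[Z(\mu)\exp\Big(-\frac{\mu\sqrt n\,\|\xi\|}\sigma-\frac{\mu^2n}{2\sigma^2}\Big)\Big]\le1.$$

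*Proof.* The map $(x,g)\mapsto Ax-\mu x-g$ is injective on the union of all the sets $F_S\times G_S$. Indeed, if $(x,g)$ and $(x',g')$ have the same image, taking the inner product with $x-x'$ gives

$$\mu\|x-x'\|^2+(x-x')^\top(g-g')=0.$$

The second term is nonnegative, because $x$ maximizes $g$ over $\mathcal X$ and $x'$ maximizes $g'$. So $x=x'$, and then $g=g'$.

On $F_S\times G_S$ this map has absolute Jacobian $\det(\mu I-B_S)$. Therefore

$$\sum_S\int_{F_S\times G_S}\det(\mu I-B_S)\,\varphi_\sigma(Ax-\mu x-g-\bar b)\le1.$$

Comparing with the Equilibrium Density gives

$$\mathbb E\big[Z(\mu)\,\varphi_\sigma(\sigma\xi-\mu x^*)/\varphi_\sigma(\sigma\xi)\big]\le1.$$

The ratio of densities equals $\exp(\mu\xi^\top x^*/\sigma-\mu^2\|x^*\|^2/2\sigma^2)$, and $\|x^*\|^2\le n$. ∎

The slacks of different agents are dependent. The next lemma makes them independent by revealing a noisy copy of the equilibrium.

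**Lemma 4.** *On an enlarged probability space there is a $\sigma$-field $\mathcal F$ that determines $S$, together with $\mathcal F$-measurable variables $\Lambda_i\ge1$ satisfying $\mathbb E\Lambda_i^p\le\exp(C(k,p)/\sigma^2)$ for all $p\ge1$. Conditionally on $\mathcal F$, the blocks $z_i$ are independent, and:*

1. *every subvector of $z_i$ has density at most $\Lambda_i$;*
2. *if $|S_i|\ge2$ and $a\in S_i$, then $\Pr(z_a<t\mid\mathcal F)\ge t/\Lambda_i$ for $0\le t\le2$.*

*Proof.* **Independence.** Let $\rho=\sigma/2$. The matrix $\sigma^2I-\rho^2(I+AA^\top)$ is positive definite. We may therefore write $\sigma\xi=\zeta+\rho(u'-Au)$, where $\zeta,u,u'$ are independent Gaussian vectors and $u,u'$ are standard. Put

$$\hat x=x^*+\rho u,\qquad\hat g=g^*+\rho u'=A\hat x-\bar b-\zeta.$$

Given $(\zeta,u)$, the vector $b$ is $N(\bar b+\zeta-\rho Au,\rho^2I)$. Apply Proposition 1 and change variables from $u$ to $\hat x$. Given $\zeta$, the triple $(x^*,g^*,\hat x)$ then has density

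$$\det(B_S)\,\varphi_\rho(\hat x-x)\,\varphi_\rho(\hat g-g)\qquad\text{on }F_S\times G_S\times\mathbb R^K.$$

Let $\mathcal F$ be generated by $(S,\hat x,\zeta)$, which also determines $\hat g$. Both $F_S$ and $G_S$ are products over agents. Hence, given $\mathcal F$, all the $x_i^*$ and $g_i^*$ are independent. Their laws are Gaussians with centers $\hat x_i$ and $\hat g_i$, restricted to the $i$th face and the $i$th cone.

Let $h_i$ be the distance from $\hat x_i$ to that face plus the distance from $\hat g_i$ to that cone. It is $\mathcal F$-measurable, and $h_i\le\rho(\|u_i\|+\|u_i'\|)$. Set $\Lambda_i=\exp(C_k(1+h_i)/\sigma^2)$ with $C_k$ sufficiently large. The moment bound follows from Gaussian exponential moments.

**Slacks on the support.** The face has diameter at most $\sqrt2$. So the density of $x_i^*$ relative to the uniform law on the face lies between $\exp(\pm2(1+h_i)/\rho^2)$. It suffices to prove both bounds for uniform $x_i^*$, with constants depending on $k$.

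In that case $\Pr(z_a<t)\ge\Pr(x_a^*<t/2)\ge t/2$ when $|S_i|\ge2$, which gives (2). For (1), some $a\in S_i$ has $x_a^*\ge1/k$. On this event, and given their multipliers, the other slacks in $S_i$ have joint density at most $k!$. Given these, $\theta_ax_a^*$ has density at most $k$. Summing over $a$ bounds the density of $z_{S_i}$ by $k^2k!$. Since $z_{S_i}\in[0,2]^{S_i}$, its subvectors also have bounded densities.

**Slacks off the support.** Let $g^\circ$ be the point of the closed cone nearest to $\hat g_i$, at distance $h\le h_i$. By convexity, $\|g-\hat g_i\|^2\ge\|g-g^\circ\|^2+h^2$ on the cone. The cone also contains $g^\circ+w$ for each of its vectors $w$ with $\|w\|\le\rho$, and these points are within $h+\rho$ of $\hat g_i$. This bounds the normalizing constant from below.

It follows that the density of $g_i^*$ is at most $C(k)e^{h/\rho}$ times that of the Gaussian with mean $g^\circ$ and covariance $\rho^2I$ on the span of the cone. Under this Gaussian, the coordinates outside $S_i$ are independent of each other and of the common value on $S_i$. Any subvector of their differences from that value therefore has density at most $\rho^{-k}$. Since $x_i^*$ and $g_i^*$ are conditionally independent, this proves (1). ∎

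### 4.2 Counting Vertices

Choose $\beta\in(0,1)$ such that $\gamma=(1-\beta)^2/(3+2\beta)$, and let $p=2/\beta$. In this subsection, $C$ denotes a constant depending only on $k$ and $\gamma$, and $Q$ denotes a quantity of the form $(e^{1/\sigma^2}/\eta)^C$. Both may change from line to line. For $m\in[K]$ we always write $\tau=m/K$.

We use Markov's inequality in the following form. If $X_m\ge0$ and $\mathbb EX_m\le1$ for each $m\in[K]$, then

$$\Pr\big(X_m\le(10/\eta)^m\text{ for all }m\big)\ge1-\eta/9. \tag{Markov}$$

A *basis of size $m$* is a pair $R\subseteq S$, $U\subseteq[K]$ with $|R|=|U|=m$ and $T_{RU}$ invertible. Its *basic point* is the vector $v$ with

$$v_U=-T_{RU}^{-1}z_R,\qquad v_a=0\quad(a\notin U).$$

A vertex of $P$ with support $U\neq\emptyset$ is the basic point of some basis $(R,U)$, because its tight rows have full rank on the columns $U$.

**Lemma 5.** *There is an event $\mathcal E\in\mathcal F$ of probability at least $1-\eta/3$ on which $\sum_i\Lambda_i^p\le QK$ and, for every $m\in[K]$:*

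1. *any set of at most $2m$ slacks has conditional joint density at most $(Q\tau^{-\beta})^m$;*
2. *$\sum_{|R|=|U|=m}\tau^{-|R\cap U|}\,|\det T_{RU}|\le(Q\tau^{-2})^m$.*

*Proof.* By Lemma 4, $\sum_i\Lambda_i^p\le QK$ except with probability $\eta/9$. Since $\mathbb E\exp(\|\xi\|^2/4K)\le\sqrt2$, we also have $\exp(\|\xi\|^2/4K)\le13/\eta$ except with probability $\eta/9$. For $\mu=4k\tau$,

$$\frac{\mu\sqrt n\,\|\xi\|}\sigma+\frac{\mu^2n}{2\sigma^2}\le Cm\Big(\frac1{\sigma^2}+\frac{\|\xi\|^2}{4K}\Big).$$

Lemma 3 and (Markov) now give $Z(4k\tau)\le Q^m$ for all $m$, outside one more event of probability $\eta/9$. Let $\mathcal E$ be the event that the bounds on $\sum_i\Lambda_i^p$ and on all the $Z(4k\tau)$ hold. It belongs to $\mathcal F$.

(1) The density is at most a product of at most $2m$ of the $\Lambda_i$, with distinct indices. Pad the product with ones and apply the AM–GM inequality to the $p$th powers. The product is at most $(1+QK/2m)^{2m/p}\le(Q\tau^{-\beta})^m$.

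(2) Let $L=R\cup U$. The minor $|\det T_{RU}|$ is at most the product of the $m$ largest singular values of $T_{LL}$. Since $T_{LL}$ is skew-symmetric,

$$|\det T_{RU}|\le\prod_j\big(1+s_j(T_{LL})^2\big)^{1/2}=\det(I+T_{LL}).$$

Each $L$ arises from at most $3^{2m}$ pairs, and $|R\cap U|=2m-|L|$. The expansion of a determinant in principal minors therefore bounds the sum in (2) by

$$9^m\tau^{-2m}\sum_{L\subseteq[K]}\tau^{|L|}\det(I+T_{LL})=9^m\tau^{-2m}\det\big((1+\tau)I+\tau T\big).$$

The definition of $T$ gives $s_j(T)\le2k+4k\,s_j(\Gamma)$. Hence

$$\det\big((1+\tau)I+\tau T\big)=\prod_j\big((1+\tau)^2+\tau^2s_j(T)^2\big)^{1/2}\le(1+3k\tau)^KZ(4k\tau)\le Q^m.\qquad∎$$

We can now show that vertices with large support are expensive.

**Proposition 3.** *On $\mathcal E$, outside an event of probability at most $2\eta/9$, the following holds for all $m\in[K]$. Every vertex $v$ of $P$ with $m$ nonzero coordinates satisfies*

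$$z^\top v/K\ge\tau^{(3+2\beta)/(1-\beta)}/Q.$$

*Proof.* Let $\phi_a=1+z_a^{\beta-1}\mathbf 1\{z_a\le1\}$, so that $z_a^{\beta-1}\le\phi_a$. Define

$$Y_m=\sum_{O\subseteq[K],\,|O|\le m}\tau^{|O|}\prod_{a\in O}\phi_a,$$

$$Y_m'=\sum_{(R,U)}\tau^{-|R\cap U|}\,\mathbf 1\{v_U>0,\ \|v\|_1\le12kK\}\prod_{a\in U\setminus R}\phi_a\prod_{a\in U}v_a^{\beta-1}.$$

The second sum runs over bases of size $m$, and $v$ is the corresponding basic point.

We bound both conditional expectations on $\mathcal E$. Expand the product of the $\phi_a$, and use Lemma 5(1) and $\int_0^1t^{\beta-1}dt=1/\beta$. This gives

$$\mathbb E[Y_m\mid\mathcal F]\le(Q\tau^{-\beta})^m(1+1/\beta)^m(1+\tau)^K\le(Q\tau^{-\beta})^m.$$

In a term of $Y_m'$, the point $v$ depends only on $z_R$. We treat the slacks in $U\setminus R$ as above. We then change variables from $z_R$ to $v_U$, which has Jacobian $|\det T_{RU}|$. On the region of integration $\tau\|v\|_1\le12km$, so

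$$\int_{v_U>0,\ \|v\|_1\le12kK}\ \prod_{a\in U}v_a^{\beta-1}\,dv_U\le e^{12km}\Big(\int_0^\infty t^{\beta-1}e^{-\tau t}dt\Big)^m=(C\tau^{-\beta})^m.$$

Summing with Lemma 5(2) gives $\mathbb E[Y_m'\mid\mathcal F]\le(Q\tau^{-2-2\beta})^m$. Apply (Markov) to $Y_m\mathbf 1_{\mathcal E}$ and $Y_m'\mathbf 1_{\mathcal E}$, each divided by its bound. On $\mathcal E$, outside an event of probability $2\eta/9$, we obtain $Y_mY_m'\le(Q\tau^{-2-3\beta})^m$ for all $m$.

Now let $v$ be a vertex with support $U$ and basis $(R,U)$. By Lemma 2(3), its indicator in $Y_m'$ equals one. Multiplying its term by the term $O=R\cap U$ of $Y_m$ gives

$$\prod_{a\in U}(z_av_a)^{\beta-1}\le Y_mY_m'\le(Q\tau^{-2-3\beta})^m.$$

By the AM–GM inequality, $z^\top v\ge m\,\tau^{(2+3\beta)/(1-\beta)}/Q$. Divide by $K$. ∎

Next we show that vertices with small support cannot move far. A basic point is determined by $m$ slacks. If it moves many other agents, then one of them is likely to be pushed out of the feasible region.

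**Proposition 4.** *On $\mathcal E$, outside an event of probability at most $\eta/9$, the following holds for all $m\in[K]$. Every vertex $v$ of $P$ with $m$ nonzero coordinates satisfies*

$$\|d(v)\|_1/K\le Q\tau^{1-\beta}.$$

*Proof.* Condition on $\mathcal F$ and fix a basis $(R,U)$ of size $m$. Let $J$ be the set of agents with no action in $R\cup U$. Condition also on the slacks of the agents outside $J$. This determines the basic point $v$ and $d=d(v)$.

For $i\in J$, the block $d_i$ is supported on $S_i$ and sums to zero. If $d_i\ne0$, then $|S_i|\ge2$, and some $a\in S_i$ has $-d_a\ge\|d_i\|_1/2k$. Membership $v\in P$ requires $z_a\ge-d_a$. By Lemma 4(2) and $z_a\le2$, this has conditional probability at most $\exp(-\|d_i\|_1/(2k\Lambda_i))$. These events are conditionally independent, so

$$\mathbb E\Big[\mathbf 1\{v\in P\}\exp\Big(\sum_{i\in J}\frac{\|d_i\|_1}{2k\Lambda_i}\Big)\,\Big|\,\mathcal F\Big]\le1.$$

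There are at most $\binom Km^2\le(e/\tau)^{2m}$ bases of size $m$. Sum over them and apply (Markov). Outside an event of probability $\eta/9$, every basis whose basic point lies in $P$ satisfies

$$\sum_{i\in J}\frac{\|d_i\|_1}{\Lambda_i}\le2km\log\frac{10e^2}{\eta\tau^2}.$$

At most $2m$ agents lie outside $J$. On $\mathcal E$, at most $m$ agents have $\Lambda_i>(Q/\tau)^{1/p}$. Each of these exceptional agents contributes at most $4$ to $\|d\|_1$, by Lemma 2(2). Since $1/p=\beta/2$,

$$\|d\|_1\le12m+(Q/\tau)^{\beta/2}\cdot2km\log\frac{10e^2}{\eta\tau^2}\le Qm\tau^{-\beta}.\qquad∎$$

*Proof of Theorem 1.* With probability at least $1-\eta$, the conclusions of Propositions 1, 3 and 4 all hold. By the choice of $\beta$, every nonzero vertex then satisfies

$$\frac{\|d(v)\|_1}K\le Q\tau^{1-\beta}=Q\big(\tau^{(3+2\beta)/(1-\beta)}\big)^\gamma\le Q\Big(\frac{z^\top v}K\Big)^\gamma.$$

The vertex $0$ satisfies the final inequality trivially. Proposition 2 gives Robust Uniqueness, which is an event that depends only on $b$. ∎

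### 4.3 Odd Dimension and the Limits of Uniqueness

Both lower bounds use two actions per agent. Given a skew-symmetric $n\times n$ matrix $M$, let

$$A=\tfrac16\,M\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\bar b=0.$$

Then $\|A\|=\|M\|/3$. Put $y_j=x_{j,1}-x_{j,2}\in[-1,1]$ and $c_j=3(b_{j,1}-b_{j,2})$. The $c_j$ are independent $N(0,\nu^2)$ variables with $\nu^2=18\sigma^2$. Writing $f=My-c$, we have

$$\operatorname{gap}(y)=\frac1{6n}\sum_j\big(|f_j|-y_jf_j\big),\qquad\operatorname{dist}(y,y')=\frac{\|y-y'\|_1}n.$$

**Theorem 2.** *Fix $\sigma\in(0,1]$. There are $\sigma$-perturbed games with $n$ agents and two actions each in which, with probability tending to one as $n\to\infty$, some profile $x$ satisfies*

$$\operatorname{gap}(x)\le n^{-3}\qquad\text{and}\qquad\operatorname{dist}(x,x^*)\ge\frac1{n\log^3n}.$$

*In particular, Theorem 1 fails for every $\gamma>1/3$.*

*Proof.* Let the entries of $M$ above the diagonal be independent $N(0,1/n)$ variables. We prove the claim with high probability over $(M,c)$. The standard bound on the norm of a Gaussian matrix gives $\|M\|\le3$ with high probability, so Fubini's theorem then supplies deterministic matrices. Constants may depend on $\sigma$, and $\ell=\log n$.

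Let $y$ be the equilibrium, let $f=My-c$, and let $V$ be the set of agents who mix. Then $f_V=0$. By Proposition 1, $M_{VV}$ is invertible and $|V|$ is even. We will delete one nearly pure agent from $V$ and move along the kernel of the remaining odd-dimensional game.

**Step 1: many agents mix.** For a fixed $\tilde y\in\{\pm1\}^n$, set $Y_j=\tilde y_j(M\tilde y-c)_j$. The vector $Y$ is a centered Gaussian with covariance $(1+\nu^2)I-\mathbf 1\mathbf 1^\top/n$. Relative to $N(0,(1+\nu^2)I)$, it has density $C\exp(-\alpha(\mathbf 1^\top Y)^2/n)$ for constants $C,\alpha>0$. For any $t$, this is at most $C\exp(t^2n/4\alpha-t\mathbf 1^\top Y)$.

Let $Y^-$ be the negative part of $Y$, and let $N\sim N(0,1+\nu^2)$. For $\lambda,\delta>0$,

$$\Pr\big(\|Y^-\|^2\le9\delta n\big)\le C\Big(e^{t^2/4\alpha+9\lambda\delta}\ \mathbb E\,e^{-tN-\lambda(N^-)^2}\Big)^n.$$

As $\lambda\to\infty$, the expectation tends to $\mathbb E[e^{-tN};N>0]=\frac12-t\,\mathbb EN^++O(t^2)$. Choose $t>0$ small, then $\lambda$ large, then $\delta$ small, so that the base is below $\frac12$. By a union bound, with high probability $\|Y^-\|^2>9\delta n$ for every $\tilde y$.

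Now let $\tilde y$ round $y$ to the nearest signs. Since $\tilde y_jf_j\ge0$ for all $j$, we have $\|Y^-\|\le\|M(\tilde y-y)\|\le3\sqrt{|V|}$. Hence $|V|\ge\delta n$.

**Step 2: the slacks.** Let $w_j=1-|y_j|$ for $j\in V$ and $w_j=|f_j|$ otherwise. Then $w_j\ge\min_{a\in\mathcal I_j}z_a$ for all $j$, and $w_j\le2\min_{a\in\mathcal I_j}z_a$ for $j\in V$. Apply Lemma 4 conditionally on $M$, when $\|M\|\le3$. Part (1) and a union bound give $\min_jw_j\ge1/(n\ell)$ with high probability.

By Markov's inequality, with high probability at least $\delta n/2$ agents in $V$ have $\Lambda_j\le\sqrt\ell$. By part (2), each of them satisfies $w_j\le t$ with conditional probability at least $t/(2\sqrt\ell)$, independently, for $t\le1$. Let $i\in V$ minimize $w_i$, and put $H=V\setminus\{i\}$. Taking $t=\ell/n$ and $t=1/2$ shows that, with high probability,

$$w_i\le\ell/n\qquad\text{and}\qquad\|y_H\|^2\ge n/\ell.$$

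**Step 3: the kernel vector is spread out.** The matrix $M_{HH}$ has odd order, so it is singular. Its kernel is a line because $M_{VV}$ is invertible. Let $\psi$ be a unit vector on this line, with a random sign, extended by zero outside $H$.

By the change of variables in Proposition 1, the conditional density of $M$ given $(V,y,f)$ is proportional to

$$\det(M_{VV})\exp\Big(-\frac n2\sum_{j<j'}M_{jj'}^2-\frac{\|My-f\|^2}{2\nu^2}\Big).$$

Since $f_H=0$, this law is invariant under conjugation by orthogonal maps of $\mathbb R^H$ that fix $y_H$. So the component of $\psi$ orthogonal to $y_H$ has a uniform direction in a space of dimension at least $\delta n-2$. With high probability, all of its entries are $O(\sqrt{\ell/n})$. The entries of $y_H/\|y_H\|$ are at most $\sqrt{\ell/n}$ in absolute value by Step 2. Thus

$$\|\psi\|_\infty\le\ell/\sqrt n,\qquad\text{and hence}\qquad\|\psi\|_1\ge\sqrt n/\ell.$$

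**Step 4: its effect on the other agents is small.** Fix $j\notin H$ and let $u=(M\psi)_j$. Write $M=M^0+u(\mathbf e_j\psi^\top-\psi\mathbf e_j^\top)$, and condition further on $M^0$ and $\psi$. Then $c=My-f$ is affine in $u$ with slope $\omega=(\psi^\top y)\mathbf e_j-y_j\psi$, and $\|\omega\|^2\le n$.

If $j\ne i$, the determinant does not depend on $u$. So $u$ is Gaussian, and $nu+\omega^\top c/\nu^2$ is a centered Gaussian with variance $n+\|\omega\|^2/\nu^2=O(n)$.

If $j=i$, the Pfaffian of $M_{VV}$ is linear in row $i$ and vanishes at $u=0$. The same Gaussian law is therefore reweighted by $u^2$. Every Gaussian satisfies $\mathbb Eu^4\le3(\mathbb Eu^2)^2$, so by Cauchy–Schwarz this turns a probability $q$ into at most $\sqrt{3q}$.

In both cases, $|nu+\omega^\top c/\nu^2|=O(\sqrt{n\ell})$ except with probability $n^{-2}$. Also, with high probability, $|\omega^\top c|\le2\sqrt n\|c\|_\infty=O(\sqrt{n\ell})$ for all $j$. A union bound gives $\|M\psi\|_\infty\le\ell/\sqrt n$.

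**Step 5: the profile.** Let $y'=y+t\psi$ with $|t|=n^{-1/2}\ell^{-2}$, and choose the sign so that $ty_i(M\psi)_i\ge0$. Every coordinate of $y$ and $f$ changes by at most $1/(n\ell)\le\min_jw_j$. So $y'$ is feasible, and the agents outside $V$ still play best responses. The agents in $H$ remain indifferent. Only agent $i$ has regret, and it is at most $w_i/(n\ell)\le n^{-2}$. Therefore $\operatorname{gap}(y')\le n^{-3}$, while $\operatorname{dist}(y',y)=|t|\,\|\psi\|_1/n\ge1/(n\ell^3)$. ∎

This is not an effect confined to regrets that vanish with the population size. Take any number of disjoint copies of this game. By Markov's inequality, with high probability at least half of them contain such a profile. The same gap and half the distance therefore occur in arbitrarily large populations.

**Theorem 3.** *For all sufficiently small $\sigma$, and all odd $n$ that are large enough in terms of $\sigma$, there is a $\sigma$-perturbed game with two actions per agent in which, with probability at least $9/10$, some profile satisfies*

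$$\operatorname{gap}(x)\le e^{-1/(288\sigma^2)}\qquad\text{and}\qquad\operatorname{dist}(x,x^*)\ge1/4.$$

*Hence, for $\eta=1/2$, the constant in Theorem 1 must be at least $\frac14e^{\gamma/(288\sigma^2)}$.*

*Proof.* Since $n-1$ is even, there is a skew-symmetric $M$ with $M\mathbf 1=0$ and $M^2=-(I-\mathbf 1\mathbf 1^\top/n)$. Let $\hat y=-Mc$ and $\bar c=\mathbf 1^\top c/n$. Then $M(\hat y\pm\frac12\mathbf 1)-c=-\bar c\,\mathbf 1$. Let $y^\pm$ be the projections of $\hat y\pm\frac12\mathbf 1$ onto $[-1,1]^n$. As $\|M\|=1$,

$$\operatorname{gap}(y^\pm)\le\frac{\|My^\pm-c\|}{\sqrt n}\le|\bar c|+\Big(\frac1n\sum_j\big(|\hat y_j|-\tfrac12\big)_+^2\Big)^{1/2}.$$

Each $\hat y_j$ is a centered Gaussian with variance at most $\nu^2$. The expectation of the right side is therefore at most $\nu/\sqrt n+\nu e^{-1/(16\nu^2)}$. For large $n$, both gaps are at most $e^{-1/(16\nu^2)}=e^{-1/(288\sigma^2)}$, except with probability $2\nu$.

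Except with probability $8\nu^2$, at least half of the agents have $|\hat y_j|\le\frac12$. In that case $\operatorname{dist}(y^+,y^-)\ge\frac12$, so one of the two profiles is at distance at least $\frac14$ from the equilibrium. ∎

## 5 Recovering the Equilibrium with Learning Dynamics

Throughout this section, we work on the event of Theorem 1. Since that theorem covers all profiles at once, the games and dynamics below may be chosen after the noise is revealed.

### 5.1 No-Regret Learning and Nearby Games

**Corollary 1.**

1. *Let $x^1,\dots,x^t$ be any sequence of profiles for which the agents' external regrets sum to at most $\varepsilon nt$. Then its time-average $\bar x$ satisfies $\operatorname{dist}(\bar x,x^*)\le\kappa\varepsilon^\gamma$.*
2. *Let $(A',b')$ be any polymatrix game, not necessarily zero-sum, with $\|A'-A\|\le\varepsilon$ and $\|b'-b\|\le\varepsilon\sqrt n$. Then every $\varepsilon$-Nash equilibrium $x$ of $(A',b')$ satisfies $\operatorname{dist}(x,x^*)\le\kappa(4\varepsilon)^\gamma$.*

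*Proof.* (1) Since $x^\top Ax=0$, the expression $(y-x)^\top g(x)$ is affine in $x$. The sum of the regrets is therefore $\max_y\sum_s(y-x^s)^\top g(x^s)=nt\operatorname{gap}(\bar x)$.

(2) The payoff vectors of the two games at $x$ differ by at most $2\varepsilon\sqrt n$ in norm, and $\mathcal X$ has diameter at most $\sqrt{2n}$. So the gap of $x$ in the original game is at most $(1+2\sqrt2)\varepsilon\le4\varepsilon$. ∎

### 5.2 Faster Convergence and Locality

The extragradient method [13] uses the updates

$$y^s=\operatorname{proj}_{\mathcal X}\big(x^s+g(x^s)\big),\qquad x^{s+1}=\operatorname{proj}_{\mathcal X}\big(x^s+g(y^s)\big). \tag{Extragradient}$$

We run it in stages $j=0,1,2,\dots$, starting from the uniform profile. Stage $j$ takes $2^j$ steps and outputs the average of its points $y^s$. This output is the starting point of the next stage. The use of restarts to exploit an error bound follows [4, 12].

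**Corollary 2.** *At the end of a stage, after $t$ steps in total, the output $x$ satisfies*

$$\operatorname{gap}(x)\le Q\,t^{-2/(2-\gamma)},\qquad\operatorname{dist}(x,x^*)\le Q\,t^{-2\gamma/(2-\gamma)},$$

*where $Q=(e^{1/\sigma^2}/\eta)^{C(k,\gamma)}$. Moreover, $x_i$ depends only on the payoffs of agents within distance $2t$ of $i$ in the interaction graph.*

*Proof.* Since $g$ is $1$-Lipschitz, the standard extragradient inequality [14] holds:

$$(w-y^s)^\top g(y^s)\le\tfrac12\|x^s-w\|^2-\tfrac12\|x^{s+1}-w\|^2\qquad\text{for all }w\in\mathcal X.$$

For $w=x^*$, the left side equals $(x^*-y^s)^\top g^*\ge0$, so $\|x^s-x^*\|$ is nonincreasing within a stage. Consider a stage of length $N$ with starting point $x^0$ and output $\bar y$. Summing the inequality and maximizing over $w$ gives

$$Nn\operatorname{gap}(\bar y)\le\sqrt{2n}\,\|x^0-x^N\|\le2\sqrt{2n}\,\|x^0-x^*\|.$$

By Theorem 1, $\|x^0-x^*\|^2\le n\operatorname{dist}(x^0,x^*)\le n\kappa\operatorname{gap}(x^0)^\gamma$. So the gap $\varepsilon_j$ after stage $j$ satisfies $\varepsilon_0\le4$ and

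$$\varepsilon_j\le3\sqrt\kappa\,2^{-j}\varepsilon_{j-1}^{\gamma/2}.$$

Put $u_j=2^{2j/(2-\gamma)}\varepsilon_j$. Then $u_j\le6\sqrt\kappa\,u_{j-1}^{\gamma/2}$, and $u_j\le36\kappa$ by induction. As $t<2^{j+1}$, this bounds the gap, and Theorem 1 bounds the distance. Finally, the projection acts on each agent separately, so each step passes information along at most two edges. ∎

As $\gamma\uparrow1/3$, the two exponents approach $6/5$ and $2/5$. In particular, on any network, the payoffs within distance $t$ of each agent determine the exact equilibrium up to average error $t^{-2/5+o(1)}$.

## 6 Conclusions

After a Gaussian perturbation of its costs, a zero-sum polymatrix game makes a single prediction at every population size. Profiles with average regret $\varepsilon$ lie within $\varepsilon^{1/3-o(1)}$ of one equilibrium, and games of odd dimension show that both this exponent and the form of the dependence on the noise are optimal. We have not settled the endpoint $\gamma=1/3$, the best dependence on the number of actions, or the case of non-Gaussian noise.
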